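\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\Ex}{E_{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mes}{\operatorname{mes}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rp}{\operatorname{Re}}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1.}}
\newcommand{\eop}{\hspace*{\fill}$\Diamond$}

\begin{document}
\title{{\large Identification of LFT Structured Descriptor Systems with Accuracy Guarantees for All Separated Sampling Patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a uniformly stable continuous-time descriptor system whose parameters lie in a compact set and enter through a linear fractional transformation. Its output is measured in uncorrelated noise at $N$ instants, of which nothing is required except a minimal gap and a bound $h$ on their mean interval. Existing error bounds for this model assume persistent excitation. Here the required excitation is proved, with one bounded multisine serving all sampling patterns. Suppose that each finite or infinitesimal parameter change produces a change of the transfer function matrix (TFM) with at least $r\geq 2$ rows that are linearly independent over the reals. Then, for almost every multisine with sufficiently many sinusoids, a two-step least squares estimate has mean square error $O(h^{2/(r-1)}/N)$ for all $N$ and $h$. An explicit multisine with far fewer sinusoids does the same once $N$ exceeds a constant times a power of $h$. Without any identifiability assumption, the bound holds for the TFM rows modulo a space of dimension at most $r-1$. If there are exactly $r$ outputs, more than $r$ free parameters, and Gaussian noise, then no fixed multisine and no estimator has a smaller worst-case order. In that case, with the generic multisine, $N$ samples in a window of length $T$ guarantee a vanishing error if and only if $T=o(N^{(r+1)/2})$.
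\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} lumped physical plants and networked dynamic systems (NDS) can be modeled as descriptor systems whose matrices are a linear fractional transformation (LFT) of the unknown parameters \cite{zhou}. The instants at which such a plant is measured are often not chosen by the experimenter. They may be set by a shared network or a triggering rule, after the probing signal has been fixed and possibly in reaction to it. A probing signal is then wanted that remains informative whichever instants are used.

In \cite{zhou}, Zhou relates the steady-state response of such a system to its transfer function matrix (TFM) and derives a two-step estimate. The main result, Theorem 3 there, bounds the mean square error (MSE) of an identifiable system by a multiple of $1/f_{s}(N)$, with a prescribed probability. It has three key hypotheses: an internal TFM $G_{zu}(s)$ has full row rank, a regressor Gram matrix is at least $f_{s}(N)I$, and $f_{s}(N)$ grows at least like $N^{1+\delta}$. The third excludes all bounded inputs. The second is an implicit condition on the sampling instants, and \cite{zhou} leaves open which instants yield a prescribed accuracy.

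This approach, which is related to the invariant subspace method of \cite{huang}, has been extended to asynchronously sampled NDSs in \cite{ma} and to quadratic-bilinear subsystems in \cite{zhouli}. Finite sample properties of two-step multisine estimates are established in \cite{gonzalez}, for uniform sampling under which the input frequencies do not overlap after aliasing. The closest work on arbitrary instants known to us is \cite{mu}. For single-input single-output systems, it proves identifiability under a tight bound on the sampling density, and convergence under excitation conditions that involve the instants. We know of no earlier error bound that covers all sampling patterns below the Nyquist rate of the input.

Such a bound is proved here, for a compact and uniformly stable model class and for instants with a minimal gap. The hypotheses on $G_{zu}(s)$, on the Gram matrix and on its growth are all dropped. The accuracy turns out to be governed by the mean sampling interval $h$, and by the number $r$ of linearly independent rows in a change of the TFM. For $r\geq2$ and almost every multisine with sufficiently many sinusoids, the MSE is $O(h^{2/(r-1)}/N)$ for all patterns at once (Theorem \ref{th:upper}). When $r$ equals the number of outputs and is less than the number of free parameters, this order is optimal under Gaussian noise among all fixed multisines and all estimators (Theorem \ref{th:lower}). With one output and at least two free parameters, no fixed multisine succeeds on all slow patterns. However, at bounded $h$ each pattern hides at most one direction from our signals. The price of this generality is that the second estimation step is a nonlinear least squares problem, whereas that of \cite{zhou} has a closed form.

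Section \ref{sec:problem} states the problem. Section \ref{sec:dec} decomposes the output and proves the excitation inequality on which the paper rests. Section \ref{sec:est} gives the estimate, Section \ref{sec:prop} its properties, and Section \ref{sec:ex} an example. Section \ref{sec:con} concludes. Proofs are collected in Appendix I, except for the treatment of generic multisines, which is in Appendix II.

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_{F}$ for the Frobenius norm, $\dagger$ for the pseudo inverse, $\mes$ for Lebesgue measure, and $\Ex$ for expectation. The positive constants $c$ and $\kappa$ may change from line to line. Unless stated otherwise, they may depend on the model class, $r$, the frequency band, the noise level and the probing signal, but not on $N$, $h$, the true parameter or the sampling instants.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

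As in \cite{zhou}, the plant $\mathbf{\Sigma}_{p}$ is
\begin{equation}
E\dot{x}=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u
\end{equation}
where $x$, $u$, $y$ have dimensions $m_{x}$, $m_{u}$, $m_{y}$, and $\theta\in\mathbf{\Theta}\subset\mathbb{R}^{m_{\theta}}$. With $P(\theta)=\sum_{i}\theta_{i}P_{i}$ and known real coefficient matrices,
\begin{multline}
\begin{bmatrix}A(\theta)&B(\theta)\\ C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xu}\\ C_{yx}&D_{yu}\end{bmatrix}\\
+\begin{bmatrix}B_{xv}\\ D_{yv}\end{bmatrix}[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}
\end{multline}
The TFM is denoted by $H(s,\theta)$, and $d_{\theta}(s)=\det(sE-A(\theta))$. The input comes from a known input generating system (IGS) $\dot{\xi}=\Xi\xi$, $u=\Pi\xi$, with $\xi\in\mathbb{R}^{m_{\xi}}$, whose eigenvalues have nonnegative real parts. The data are $y_{m}(t_{k})=y(t_{k})+n(t_{k})$, $1\leq k\leq N$.

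The minimal gap between samples is taken as the time unit. Thus a sampling pattern is {\it separated} if $t_{k}-t_{k-1}\geq1$ for all $k\geq1$, where $t_{0}=0$. For $h\geq1$, let $\mathcal{T}(N,h)$ be the set of all separated patterns with $N$ instants and $t_{N}\leq Nh$. Individual gaps may be much longer than $h$.

\begin{Assumption}\label{as:1}
The set $\mathbf{\Theta}$ is compact, and the unknown $x(0)$ lies in a fixed bounded set. For each $\theta\in\mathbf{\Theta}$, the matrix $I-P(\theta)D_{zv}$ is invertible and $d_{\theta}(s)\neq0$ for $\Rp s\geq0$. Moreover, the inverse Laplace transform $\Phi(t,\theta)$ of $C(\theta)(sE-A(\theta))^{-1}$ satisfies $\|\Phi(t,\theta)\|\leq\kappa e^{-ct}$ for $t\geq1$ and $\theta\in\mathbf{\Theta}$.
\end{Assumption}

The last requirement follows from the others when $E$ is invertible.

\begin{Assumption}\label{as:2}
The vectors $n(t_{k})$ have zero mean, are mutually uncorrelated, and have covariance at most $\Sigma_{n}$.
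\end{Assumption}

Assumption \ref{as:1} is in force throughout. So is Assumption \ref{as:2}, unless another noise model is stated.

\begin{Definition}
The plant is {\it $r$-fold identifiable} if, for all distinct $\vartheta,\theta\in\mathbf{\Theta}$ and all nonzero $v\in\mathbb{R}^{m_{\theta}}$, each of the TFMs
\[
H(s,\vartheta)-H(s,\theta),\qquad \sum\nolimits_{i}v_{i}\,\partial H(s,\theta)/\partial\theta_{i}
\]
has at least $r$ rows that are linearly independent over $\mathbb{R}$.
\end{Definition}

For $r=1$ this is ordinary identifiability, global and to first order. The coefficients of a linear dependence must be constants. Hence $r$ is not limited by the normal rank, and a single-input plant can have $r=m_{y}$.

Fix a band $\Omega=[\omega_{a},\omega_{b}]$ with $0<\omega_{a}<\omega_{b}$. Real rational $1\times m_{u}$ rows without poles on the imaginary axis form a real vector space, with the inner product
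\[
\langle q,q'\rangle=\frac{1}{\mes\Omega}\Rp\int_{\Omega}q(j\omega)\,q'(j\omega)^{H}d\omega
\]
and the norm $\|q\|_{\Omega}$. Let $\mathcal{D}$ be the set of all rows of all the differences $H(s,\vartheta)-H(s,\theta)$. If $\Delta_{1},\ldots,\Delta_{m_{y}}$ are the rows of one such difference and $V$ is a finite dimensional subspace, put
\begin{equation}
\rho_{V}(\vartheta,\theta)=\sum\nolimits_{i=1}^{m_{y}}\dist^{2}(\Delta_{i},V)
\end{equation}

\begin{Lemma}\label{le:margin}
If the plant is $r$-fold identifiable, there is a $c>0$ such that $\rho_{V}(\vartheta,\theta)\geq c\|\vartheta-\theta\|^{2}$ for all $\vartheta,\theta\in\mathbf{\Theta}$ and all $V$ with $\dim V\leq r-1$.
\end{Lemma}

We also need two known results. The first is due to Perron \cite[Ch.~V]{cassels}, and the second to Nazarov \cite{nazarov}.

\begin{Lemma}\label{le:known}
(i) For $m\geq2$ there is a $c>0$ such that, for every integer $k\geq1$,
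\[
\max_{1\leq i<m}\dist(k2^{i/m},\mathbb{Z})\geq ck^{-1/(m-1)}
\]
(ii) Let $p(\omega)$ be a complex linear combination of at most $K$ functions $e^{j\tau\omega}$ with real $\tau$. If $\Omega'\subset\Omega$ has positive measure, then with an absolute constant $\kappa\geq1$,
\[
\sup\nolimits_{\Omega}|p|\leq(\kappa\mes\Omega/\mes\Omega')^{K-1}\sup\nolimits_{\Omega'}|p|
\]
\end{Lemma}

\section{System Output Decomposition and Excitation}\label{sec:dec}

The plant and the IGS share no eigenvalue. Therefore $EX\Xi=A(\theta)X+B(\theta)\Pi$ has a unique solution $X(\theta)$, which is smooth near $\mathbf{\Theta}$. By Lemma 3 of \cite{zhou}, for $t>0$,
\begin{equation}
y(t)=y_{t}(t)+M(\theta)\xi(t),\quad M(\theta)=C(\theta)X(\theta)+D(\theta)\Pi
\end{equation}
where $y_{t}(t)=\Phi(t,\theta)E[x(0)-X(\theta)\xi(0)]$. Since $t_{k}\geq k$, there is a constant $\kappa_{0}$ such that for every separated pattern,
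\begin{equation}\label{eq:trans}
\sum\nolimits_{k}\|y_{t}(t_{k})\|^{2}\leq\kappa_{0}
\end{equation}
Put $U=[\xi(t_{1})\;\cdots\;\xi(t_{N})]$. The samples separate two parameter values through the quantity
\begin{equation}
S(\vartheta,\theta)=\|[M(\vartheta)-M(\theta)]U\|_{F}^{2}
\end{equation}

Our probing signals are multisines
\begin{equation}\label{eq:ms}
u(t)=\Rp\sum\nolimits_{i=1}^{m}a_{i}e^{j\omega_{i}t},\qquad a_{i}\in\mathbb{C}^{m_{u}}
\end{equation}
for which $\xi(t)$ lists the functions $\cos\omega_{i}t$ and $\sin\omega_{i}t$. For a TFM $Q$, write
\[
y_{Q}(t)=\Rp\sum\nolimits_{i=1}^{m}Q(j\omega_{i})a_{i}e^{j\omega_{i}t}
\]
By Theorem 1 of \cite{zhou}, $M(\theta)\xi(t)$ equals $y_{Q}(t)$ with $Q=H(s,\theta)$. For a given integer $r$, two designs are considered.

{\it Signal A} is explicit. It has $m=m_{u}(rm_{x}+2r+1)$ sinusoids, with $\omega_{i}=2^{(i-1)/m}\omega_{1}$ for an arbitrary $\omega_{1}>0$. The vectors $a_{i}$ run cyclically through the columns of $I_{m_{u}}$.

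{\it Signal B} is generic. It has any number
\begin{equation}\label{eq:m0}
m\geq16(r+2)^{3}(rm_{u}+1)^{2}(2rm_{x}+1)^{3}
\end{equation}
of sinusoids, with $(\omega_{i},a_{i})_{i=1}^{m}$ anywhere in $(\Omega\times\mathbb{C}^{m_{u}})^{m}$ outside a Lebesgue null set. This set is constructed in Appendix II, and depends only on the model class, $r$, $m$ and $\Omega$.

A pattern is uninformative when most of its instants fall where a difference of two responses nearly vanishes. We therefore bound the time that such a difference spends near zero.

Let $\nu=2rm_{x}$. Let $\mathcal{K}_{r}$ be the set of pairs $(R,d)$ in which $d$ is a product of $2r$ polynomials $d_{\theta}$ with possibly different $\theta\in\mathbf{\Theta}$, $R$ is a real $r\times m_{u}$ polynomial matrix of degree at most $\nu$, and the rows of $Q=R/d$ are orthonormal. We also write $Q\in\mathcal{K}_{r}$. On any compact frequency set, $|d(j\omega)|$ is bounded above and away from zero, uniformly in $d$. Hence $\mathcal{K}_{r}$ is a compact subset of a coefficient space of dimension
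\[
m_{q}=(rm_{u}+1)(\nu+1)
\]
and $Q(j\omega)$ is bounded and Lipschitz in $(R,d)$, uniformly on such a frequency set.

\begin{Lemma}\label{le:occ}
Let $r\geq2$. Put $\beta=m-1$ for Signal A, and $\beta=r+1$ for Signal B. There is a $\kappa_{1}\geq1$ such that for all $Q\in\mathcal{K}_{r}$, $0<\varepsilon\leq1$ and $T>0$,
\begin{equation}\label{eq:occ}
\mes\{t\in[0,T]:\|y_{Q}(t)\|\leq\varepsilon\}\leq\kappa_{1}\varepsilon^{r}(T+\varepsilon^{-\beta})
\end{equation}
\end{Lemma}

No sampling instant appears in (\ref{eq:occ}). This is why it yields a statement about all patterns at once.

\begin{Theorem}\label{th:exc}
Let $r\geq2$, and let the input be Signal A or B. For Signal A only, assume that
\begin{equation}\label{eq:burn}
N\geq\kappa h^{(m-r)/(r-1)}
\end{equation}
with a sufficiently large constant $\kappa$. Then for each pattern in $\mathcal{T}(N,h)$ there is a space $V$ with $\dim V\leq r-1$ such that, for all $\vartheta,\theta\in\mathbf{\Theta}$,
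\begin{equation}\label{eq:exc}
S(\vartheta,\theta)+1\geq cNh^{-2/(r-1)}\rho_{V}(\vartheta,\theta)
\end{equation}
\end{Theorem}

The matrix $UU^{T}$ may well be singular here. For example, uniform sampling with period $2\pi/\omega_{1}\geq1$ makes one row of $U$ zero. The theorem limits how much of the plant such aliasing can conceal.

\section{Nonparametric and Parametric Estimation}\label{sec:est}

Let $Y=[y_{m}(t_{1})\;\cdots\;y_{m}(t_{N})]$. The estimate is computed in two steps.
\begin{itemize}
\item The nonparametric step computes $\widehat{M}=YU^{\dagger}$.
\item The parametric step takes a measurable choice of
\begin{equation}\label{eq:est}
\widehat{\theta}\in\arg\min\nolimits_{\vartheta\in\mathbf{\Theta}}\|[\widehat{M}-M(\vartheta)]U\|_{F}
\end{equation}
\end{itemize}
Neither step needs a rank condition. Equivalently, $\widehat{\theta}$ minimizes $\|Y-M(\vartheta)U\|_{F}$; see \cite{gonzalez} for this equivalence under uniform sampling. The role of $S$ in nonlinear least squares goes back to \cite{wu}, and the next lemma is a standard projection argument.

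\begin{Lemma}\label{le:basic}
For any IGS and any separated pattern,
\[
\Ex\{S(\widehat{\theta},\theta)\}\leq4(\kappa_{0}+m_{\xi}\tr\Sigma_{n})
\]
In particular, if $S(\vartheta,\theta)\geq f(N)\|\vartheta-\theta\|^{2}$ for all $\vartheta\in\mathbf{\Theta}$, then $\Ex\|\widehat{\theta}-\theta\|^{2}\leq\kappa/f(N)$. If the estimate is refreshed only at data lengths $N_{l}$ with $f(N_{l})\geq2^{l}$, it converges to $\theta$ with probability one.
\end{Lemma}

Under Assumption \ref{as:1}, this already gives the rate of \cite[Theorem 3]{zhou}, with no exceptional event and no growth condition. To see this, use the notation and hypotheses of \cite{zhou}. Then $S(\vartheta,\theta)\geq cf_{s}(N)\|\overline{H}(\vartheta)-\overline{H}(\theta)\|_{F}^{2}$, and at each eigenvalue $\lambda$ of the IGS,
\begin{multline*}
[\overline{H}(\lambda,\vartheta)-\overline{H}(\lambda,\theta)][I-G_{zv}(\lambda)P(\vartheta)]\\
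=G_{yv}(\lambda)[I-P(\theta)G_{zv}(\lambda)]^{-1}P(\vartheta-\theta)
\end{multline*}
The second factor on the left is bounded. Collected over $\lambda$, the right sides form an injective linear function of $\vartheta-\theta$, by the proof of \cite[Lemma 5]{zhou}. So $f(N)=cf_{s}(N)$ is admissible.

Note also that the regressor in the Gram condition of \cite{zhou} has dimension $m_{u}m_{\xi}$, but is a fixed linear function of $\xi(t)\in\mathbb{R}^{m_{\xi}}$. That condition can therefore hold only for $m_{u}=1$. The results below allow any number of inputs, in a single experiment.

\section{Properties of the Estimation Algorithm}\label{sec:prop}

The main result replaces the assumed excitation level $f_{s}(N)$ by an explicit function of $N$ and $h$.

\begin{Theorem}\label{th:upper}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $r\geq2$. Let the input be Signal B, or Signal A subject to (\ref{eq:burn}). There is a constant $\kappa$ such that the following statements hold for all $N$, all $h\geq1$ and every pattern in $\mathcal{T}(N,h)$.

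(i) There is a space $V$ with $\dim V\leq r-1$, independent of $\theta$ and the noise, such that for all $\theta\in\mathbf{\Theta}$,
\[
\Ex\{\rho_{V}(\widehat{\theta},\theta)\}\leq\kappa\,h^{2/(r-1)}/N
\]
(ii) If the plant is $r$-fold identifiable, then for all $\theta\in\mathbf{\Theta}$,
\begin{equation}\label{eq:main}
\Ex\|\widehat{\theta}-\theta\|^{2}\leq\kappa\,h^{2/(r-1)}/N
\end{equation}
\end{Theorem}

The same bound applies to the squared bias and the covariance matrix. Part (i) needs no identifiability and allows $r>m_{y}$. With $r=2$ and bounded $h$, it says that every row of the TFM is recovered with MSE $O(1/N)$, up to a multiple of one fixed rational row.

Since (\ref{eq:exc}) holds for every pattern, the instants may even react to the noisy measurements.

\begin{Corollary}\label{co:adapt}
In Theorem \ref{th:upper}(ii), let each $t_{k}$ be a function of the earlier measurements, with the pattern always in $\mathcal{T}(N,h)$. Assume that, given the past, $n(t_{k})$ has zero mean and covariance at most $\Sigma_{n}$. Then (\ref{eq:main}) holds with an additional factor $\log(N+1)$.
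\end{Corollary}

To discuss optimality, define for a fixed input
\[
\mathcal{E}(N,h)=\sup_{\mathcal{T}(N,h)}\;\inf_{\widetilde{\theta}}\;\sup_{\theta\in\mathbf{\Theta}}\Ex\|\widetilde{\theta}-\theta\|^{2}
\]
where $\widetilde{\theta}$ ranges over all estimators that know the input and the sampling instants.

\begin{Theorem}\label{th:lower}
Let Assumption \ref{as:1} hold, let $\mathbf{\Theta}$ have an interior point, and let $m_{\theta}>m_{y}$ and $x(0)=0$. Let the noise be independent and Gaussian with covariance $\sigma^{2}I$, $\sigma>0$. Fix any input (\ref{eq:ms}) with frequencies $\omega_{i}\geq0$. If $m_{y}\geq2$, then for all $N$ and all $h\geq1$,
\begin{equation}\label{eq:lower}
\mathcal{E}(N,h)\geq c\min\{1,\,h^{2/(m_{y}-1)}/N\}
\end{equation}
If $m_{y}=1$, there is an $h_{0}$ such that $\mathcal{E}(N,h)\geq c$ for all $N$ and all $h\geq h_{0}$.
\end{Theorem}

Every bounded signal generated by an IGS has the form (\ref{eq:ms}). The constants depend on the signal, so the theorem does not address signals that are retuned as $h$ changes. Theorems \ref{th:upper} and \ref{th:lower}, with the boundedness of $\mathbf{\Theta}$, immediately give a threshold.

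\begin{Corollary}\label{co:thr}
In the setting of Theorem \ref{th:lower}, let the plant be $r$-fold identifiable with $r=m_{y}\geq2$, and use Signal B. Then $\mathcal{E}(N,h)$ lies between two positive multiples of $\min\{1,h^{2/(r-1)}/N\}$, and (\ref{eq:est}) attains this order. For windows $T_{N}\geq N$, we have $\mathcal{E}(N,T_{N}/N)\to0$ if and only if
\[
T_{N}=o(N^{(r+1)/2})
\]
\end{Corollary}

The loss in (\ref{eq:lower}) comes from patterns that are matched to the input. If the pattern is fixed first, a classical theorem of Weyl removes it for almost every base frequency.

\begin{Corollary}\label{co:fixed}
Let the plant be $1$-fold identifiable, and use Signal A with any $r\geq1$. For each infinite separated pattern and almost every $\omega_{1}>0$, we have $\Ex\|\widehat{\theta}-\theta\|^{2}\leq\kappa/N$. Here $\kappa$ and the exceptional set may depend on the pattern.
\end{Corollary}

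\section{An Example}\label{sec:ex}

The mass-damper-spring system of \cite{zhou} has the transfer function $g(s)=100/(\theta_{1}s^{2}+\theta_{2}s+\theta_{3})$ from force to position. Its three positive coefficients range over a box. Assume zero initial state and the noise of Theorem \ref{th:lower}.

Suppose first that only the position is measured. By Theorem \ref{th:lower}, every multisine is defeated by some patterns with a bounded mean interval. By Theorem \ref{th:upper}(i) with $r=2$, Signal A has nine sinusoids and loses at most one direction on any such pattern.

Now add a velocity sensor, so that $H=[1\;\;s]^{T}g$. Every finite or infinitesimal parameter change has the form $[1\;\;s]^{T}q$ with $q\neq0$. Since $q$ and $sq$ are linearly independent over $\mathbb{R}$, the plant is $2$-fold identifiable. The same nine sinusoids give the optimal order $h^{2}/N$ on every pattern once $N\geq\kappa h^{7}$. With Signal B, the worst-case error vanishes exactly when $T_{N}=o(N^{3/2})$.

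More generally, let $1/g$ range over a small closed ball of Hurwitz polynomials of degree $r$, and let $H=[1\;\;s\;\cdots\;s^{r-1}]^{T}g$. Then $m_{\theta}=r+1$ and the plant is $r$-fold identifiable. So the exponent in (\ref{eq:main}) is sharp for every $r\geq2$.

\section{Conclusions}\label{sec:con}

For a compact, uniformly stable and $r$-fold identifiable LFT model with $r\geq2$, one generic multisine gives the MSE bound $\kappa h^{2/(r-1)}/N$ on all separated sampling patterns. Under Gaussian noise, this order is optimal for fixed multisines when $r=m_{y}<m_{\theta}$ and $\mathbf{\Theta}$ has an interior point.

Several questions remain. The number (\ref{eq:m0}) is polynomial in the dimensions but very large, and we do not know whether Signal A needs (\ref{eq:burn}). The constants are not explicit. Finally, no efficient method is claimed for the global minimization in (\ref{eq:est}).

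\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix I. Proof of Some Technical Results}

\pf{Lemma \ref{le:margin}} Let $\gamma(\Delta)$ be the $r$-th largest eigenvalue of the Gram matrix $[\langle\Delta_{i},\Delta_{l}\rangle]$. The span of $r$ leading eigenvectors contains a unit vector $w$ with $w^{T}\Delta$ orthogonal to $V$. Projecting the rows onto the orthogonal complement of $V$ and using the Cauchy--Schwarz inequality gives $\gamma(\Delta)\leq\|w^{T}\Delta\|_{\Omega}^{2}\leq\rho_{V}$.

Suppose that $\gamma(\Delta)/\|\vartheta-\theta\|^{2}\to0$ along a sequence of distinct pairs. We may assume that $\vartheta$, $\theta$ and $(\vartheta-\theta)/\|\vartheta-\theta\|$ all converge. The function $H(j\omega,\theta)$ is smooth near $\Omega\times\mathbf{\Theta}$. So $\Delta/\|\vartheta-\theta\|$ converges uniformly on $j\Omega$, either to a nonzero multiple of a difference at two distinct parameters, or to a directional derivative. In both cases the limit has $\gamma>0$, which is a contradiction. \eop

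\pf{Lemma \ref{le:occ} for Signal A} Give $(\mathbb{R}/2\pi\mathbb{Z})^{m}$ the maximum distance and the uniform probability measure. Define
\[
F_{Q}(\phi)=\Rp\sum\nolimits_{i}Q(j\omega_{i})a_{i}e^{j\phi_{i}}
\]
so that $y_{Q}(t)=F_{Q}(t\omega)$ with $\omega=(\omega_{1},\ldots,\omega_{m})$. The characteristic function of $F_{Q}$ at $\zeta\in\mathbb{R}^{r}$ is $\prod_{i}J_{0}(|\zeta^{T}Q(j\omega_{i})a_{i}|)$. Here the Bessel function satisfies $|J_{0}(x)|\leq\min\{1,x^{-1/2}\}$.

Let $\|\zeta\|=1$. Some entry of $\zeta^{T}R$ is a nonzero real polynomial of degree at most $2rm_{x}$, which vanishes at no more than $rm_{x}$ of the points $j\omega_{i}$. Each input channel carries $rm_{x}+2r+1$ frequencies. Hence the $(2r+1)$-th largest of the numbers $|\zeta^{T}Q(j\omega_{i})a_{i}|$ is positive. By compactness it is at least $c$, uniformly in the unit vector $\zeta$ and in $Q$.

The characteristic function is thus bounded by $\kappa(1+\|\zeta\|)^{-r-1/2}$ on $\mathbb{R}^{r}$, which is integrable. So $F_{Q}$ has a density bounded uniformly in $Q$, and $\{\|F_{Q}\|\leq x\}$ has measure at most $\kappa x^{r}$.

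Next, fix $\phi$ and let $I_{\phi}=\{t\in[0,T]:\dist(t\omega,\phi)\leq\varepsilon\}$. Each $t\in I_{\phi}$ is within $\varepsilon/\omega_{1}$ of some $\tau_{k}=(\phi_{1}+2\pi k)/\omega_{1}$ with integer $k$. Since $\omega_{i}<2\omega_{1}$, we then have $\dist(\tau_{k}\omega,\phi)\leq3\varepsilon$. Two different such integers $k,k'$ satisfy $\dist((k-k')2^{i/m},\mathbb{Z})\leq\varepsilon$ for $1\leq i<m$. Lemma \ref{le:known}(i) gives $|k-k'|\geq c\varepsilon^{1-m}$, and hence
\[
\mes I_{\phi}\leq\kappa\varepsilon(1+T\varepsilon^{m-1})
\]
If $\|y_{Q}(t)\|\leq\varepsilon$, then $\|F_{Q}\|\leq\kappa\varepsilon$ on the ball of radius $\varepsilon$ around $t\omega$, whose measure is $(\varepsilon/\pi)^{m}$. By Fubini's theorem, $(\varepsilon/\pi)^{m}$ times the left side of (\ref{eq:occ}) is at most the integral of $\mes I_{\phi}$ over $\{\|F_{Q}\|\leq\kappa\varepsilon\}$. This integral is at most $\kappa\varepsilon^{r+1}(1+T\varepsilon^{m-1})$, which gives (\ref{eq:occ}). \eop

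\pf{Theorem \ref{th:exc}} Put $f=Nh^{-2/(r-1)}$. Choose $\kappa_{2}\geq1$ with $\|\dot{y}_{Q}\|\leq\kappa_{2}$ for all $Q\in\mathcal{K}_{r}$.

If $\|y_{Q}(t_{k})\|\leq\varepsilon/2$, then $\|y_{Q}\|\leq\varepsilon$ on $[t_{k}-\varepsilon/(2\kappa_{2}),t_{k}]$. For $\varepsilon\leq1$ these intervals are disjoint and lie in $[0,Nh]$. By Lemma \ref{le:occ}, the number of such $k$ is at most $2\kappa_{1}\kappa_{2}\varepsilon^{r-1}(Nh+\varepsilon^{-\beta})$. Take $\varepsilon=(8\kappa_{1}\kappa_{2}h)^{-1/(r-1)}$. This number is then at most $N/2$, provided that $N\geq\kappa h^{(\beta-r+1)/(r-1)}$. Under this proviso,
\begin{equation}\label{eq:stack}
\sum\nolimits_{k}\|y_{Q}(t_{k})\|^{2}\geq N\varepsilon^{2}/8=cf\qquad(Q\in\mathcal{K}_{r})
\end{equation}
For Signal A the proviso is (\ref{eq:burn}). For Signal B it is $f\geq\kappa$. If that fails, (\ref{eq:exc}) holds with $V=\{0\}$ and a small $c$, because $\mathcal{D}$ is bounded. So we may assume (\ref{eq:stack}).

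Define a norm on rows by $|q|_{s}^{2}=\|q\|_{\Omega}^{2}+\sum_{k}y_{q}(t_{k})^{2}$. Start from $V_{0}=\{0\}$, and for $i=1,\ldots,r$ proceed as follows. If $\mathcal{D}\subset V_{i-1}$, the theorem holds with $V=V_{i-1}$. Otherwise let
\[
b_{i}=\inf\nolimits_{q\in\mathcal{D}\setminus V_{i-1}}|q|_{s}/\dist(q,V_{i-1})\geq1
\]
Choose $q_{i}\in\mathcal{D}\setminus V_{i-1}$ whose ratio is at most $2b_{i}$, and put $V_{i}=V_{i-1}+\mathbb{R}q_{i}$. The numbers $b_{i}$ are nondecreasing.

Let $e_{1},\ldots,e_{r}$ be the Gram--Schmidt orthonormalization of $q_{1},\ldots,q_{r}$ with respect to $\langle\cdot,\cdot\rangle$. Then
\[
\dist(q_{i},V_{i-1})\,e_{i}=q_{i}-\sum\nolimits_{l<i}\langle q_{i},e_{l}\rangle e_{l}
\]
and $|\langle q_{i},e_{l}\rangle|\leq\dist(q_{i},V_{l-1})\leq|q_{i}|_{s}/b_{l}$. Therefore
\[
|e_{i}|_{s}\leq2b_{i}\Big(1+\sum\nolimits_{l<i}|e_{l}|_{s}/b_{l}\Big)
\]
By induction, $|e_{i}|_{s}\leq2\cdot3^{i-1}b_{i}$.

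Each $q_{i}$ is a polynomial row of degree at most $2m_{x}$ divided by some $d_{\vartheta}d_{\theta}$. So the matrix with rows $e_{1},\ldots,e_{r}$ belongs to $\mathcal{K}_{r}$, and (\ref{eq:stack}) gives $cf\leq\sum_{i}|e_{i}|_{s}^{2}\leq9^{r}b_{r}^{2}$. With $V=V_{r-1}$, every $q\in\mathcal{D}$ thus satisfies $|q|_{s}^{2}\geq9^{-r}cf\dist^{2}(q,V)$. Summing over the rows of $H(s,\vartheta)-H(s,\theta)$ and using the boundedness of $\mathcal{D}$ gives (\ref{eq:exc}). \eop

\pf{Lemma \ref{le:basic}} Write $Y=M(\theta)U+Y_{t}+W$, where $Y_{t}$ and $W$ contain the transients and the noise. Then $[\widehat{M}-M(\theta)]U=(Y_{t}+W)U^{\dagger}U$. By (\ref{eq:est}) and the triangle inequality,
\[
S(\widehat{\theta},\theta)\leq4\|(Y_{t}+W)U^{\dagger}U\|_{F}^{2}
\]
The matrix $U^{\dagger}U$ is an orthogonal projection of rank at most $m_{\xi}$. Assumption \ref{as:2} and (\ref{eq:trans}) now give the first claim, and the second follows. Along the lengths $N_{l}$ the MSEs are summable, so the squared errors are almost surely summable. \eop

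\pf{Theorem \ref{th:upper}} Put $\vartheta=\widehat{\theta}$ in (\ref{eq:exc}), take expectations, and apply Lemma \ref{le:basic}. This gives (i), and Lemma \ref{le:margin} then gives (ii). \eop

\pf{Corollary \ref{co:adapt}} We use the determinant argument of \cite{laiwei}. Write $\xi_{k}=\xi(t_{k})$, $G_{k}=I+\sum_{l\leq k}\xi_{l}\xi_{l}^{T}$ and $Z_{k}=\sum_{l\leq k}n(t_{l})\xi_{l}^{T}$. The matrix $G_{k}$ is known before the $k$-th measurement, and $G_{k}\geq G_{k-1}$. Hence $\Ex\|Z_{k}G_{k}^{-1/2}\|_{F}^{2}$ increases at step $k$ by at most $\tr\Sigma_{n}\,\Ex\{\xi_{k}^{T}G_{k}^{-1}\xi_{k}\}$. Since $\xi_{k}^{T}G_{k}^{-1}\xi_{k}\leq\log(\det G_{k}/\det G_{k-1})$ and $\xi$ is bounded,
\[
\Ex\|Z_{N}G_{N}^{-1/2}\|_{F}^{2}\leq\kappa\log(N+1)
\]
Put $\widetilde{M}=M(\widehat{\theta})-M(\theta)$, which is bounded, and $S=S(\widehat{\theta},\theta)$. The minimizing property of $\widehat{\theta}$ gives
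\begin{align*}
S&\leq2\tr\{\widetilde{M}U(Y_{t}+W)^{T}\}\\
&\leq2\sqrt{\kappa_{0}S}+2(S+\|\widetilde{M}\|_{F}^{2})^{1/2}\|Z_{N}G_{N}^{-1/2}\|_{F}
\end{align*}
So $\Ex\{S\}\leq\kappa\log(N+1)$. Now apply (\ref{eq:exc}) and Lemma \ref{le:margin} to each realized pattern. \eop

\pf{Theorem \ref{th:lower}} Suppose that $S(\theta_{+},\theta_{-})\leq\kappa$ for some pattern in $\mathcal{T}(N,h)$. By (\ref{eq:trans}), the Kullback--Leibler divergence between the two data distributions is at most $\kappa'=(\kappa+4\kappa_{0})/\sigma^{2}$. The two point bound \cite[Theorem 2.2]{tsybakov} gives
\begin{equation}\label{eq:two}
\mathcal{E}(N,h)\geq e^{-\kappa'}\|\theta_{+}-\theta_{-}\|^{2}/16
\end{equation}

Let $\xi$ list the cosines and sines of the distinct positive frequencies, and the constant $1$ if a frequency is zero. If the Jacobian of $M$ is nowhere injective in the interior of $\mathbf{\Theta}$, apply the constant rank theorem at a point of maximal rank. It gives $\theta_{+}\neq\theta_{-}$ with $M(\theta_{+})=M(\theta_{-})$, and (\ref{eq:two}) proves the theorem.

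Otherwise $M$ is bi-Lipschitz on a closed ball in $\mathbf{\Theta}$, with center $\theta_{0}$ and radius $\delta_{0}$. Put $p=m_{y}$, and let $\mathbb{S}$ be the unit sphere of a $(p+1)$-dimensional subspace of $\mathbb{R}^{m_{\theta}}$. For $0<\delta\leq\delta_{0}$ and $v\in\mathbb{S}$, define
\[
z(t,v)=\delta^{-1}[M(\theta_{0}+\delta v)-M(\theta_{0}-\delta v)]\xi(t)
\]
This smooth map is odd in $v$. There are $\kappa_{3},b>0$, independent of $\delta$, $v$ and $\tau$, such that
\begin{gather*}
\|z(t,v)-z(t,v')\|\leq\kappa_{3}\|v-v'\|\\
\max\nolimits_{\tau\leq t\leq\tau+1}\|z(t,v)\|\geq b
\end{gather*}
The second inequality holds because $\max_{0\leq t\leq1}\|M\xi(t)\|$ is a norm of $M$, and a time shift multiplies $\xi$ by an orthogonal matrix.

{\it Step 1: a path of near zeros.} Fix $\tau$ and $0<\varepsilon\leq\min\{1,b/2\}$. The following is the smooth case of the parametrized Borsuk--Ulam theorem \cite{schick}. By parametric transversality, there is a linear map $\Lambda$ with $\|\Lambda\|\leq\varepsilon$ such that zero is a regular value of $z(t,v)+\Lambda v$ on $[\tau,\tau+1]\times\mathbb{S}$ and on its boundary. After identifying $v$ with $-v$, the zeros form a compact one-dimensional manifold whose boundary lies at $t=\tau$ and $t=\tau+1$.

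An odd smooth map from $\mathbb{S}$ to $\mathbb{R}^{p}$ with regular value zero has an odd number of antipodal pairs of zeros; see \cite[Section 2.2]{matousek}. So some arc of this manifold joins the two ends. It lifts to a path in $[\tau,\tau+1]\times\mathbb{S}$, from $t=\tau$ to $t=\tau+1$, on which $\|z\|\leq\varepsilon$.

{\it Step 2: the path moves.} Let the path start at $(\tau,v_{0})$. Choose $t^{*}\in[\tau,\tau+1]$ with $\|z(t^{*},v_{0})\|\geq b$. The path contains a point $(t^{*},v^{*})$, and necessarily $\|v^{*}-v_{0}\|\geq b/(2\kappa_{3})$. It therefore visits at least $b/(6\kappa_{3}\varepsilon)$ points of $\mathbb{S}$, at distances $0,3\varepsilon,6\varepsilon,\ldots$ from $v_{0}$. The caps of radius $\varepsilon$ around these points are disjoint. Hence the set
\[
\{v\in\mathbb{S}:\min\nolimits_{\tau\leq t\leq\tau+1}\|z(t,v)\|\leq(1+\kappa_{3})\varepsilon\}
\]
has normalized measure at least $c_{1}\varepsilon^{p-1}$, where $c_{1}>0$ is independent of $\tau$, $\delta$ and $\varepsilon$.

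{\it Step 3: averaging.} For $h\geq2$, the window $[0,Nh]$ contains at least $Nh/4$ intervals $[2l-1,2l]$ with integer $l\geq1$. Some $v$ belongs to the above set for at least $c_{1}\varepsilon^{p-1}Nh/4$ of them. If $c_{1}\varepsilon^{p-1}h\geq4$, pick one minimizing instant from each of $N$ such intervals. This is a pattern in $\mathcal{T}(N,h)$ for which
\[
S(\theta_{0}+\delta v,\theta_{0}-\delta v)\leq(1+\kappa_{3})^{2}N\delta^{2}\varepsilon^{2}
\]

For $p\geq2$, take $\varepsilon=(4/(c_{1}h))^{1/(p-1)}$, which is admissible when $h$ is at least some $h_{0}\geq2$. Take $\delta=\min\{\delta_{0},1/(\varepsilon\sqrt{N})\}$. Then (\ref{eq:two}) gives (\ref{eq:lower}). For $h<h_{0}$, use instead $t_{k}=k$, any $v$, $\delta=\min\{\delta_{0},N^{-1/2}\}$, and the bound $\|z\|\leq\kappa_{3}$, which follows from oddness.

For $p=1$ and $h\geq\max\{2,4/c_{1}\}$, take $\delta=\delta_{0}$ and $\varepsilon=\min\{b/2,N^{-1/2}\}$ in the same construction. \eop

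\pf{Corollary \ref{co:fixed}} For a separated sequence, Weyl's theorem gives $N^{-1}\sum_{k\leq N}e^{j\omega t_{k}}\to0$ for almost every $\omega$ \cite[Ch.~1, Section 4]{kuipers}. Each nonzero $\omega_{i}\pm\omega_{l}$ is a fixed multiple of $\omega_{1}$. Hence $UU^{T}/N\to I/2$ for almost every $\omega_{1}$.

The entries of $d_{\vartheta}d_{\theta}[H(s,\vartheta)-H(s,\theta)]$ are real polynomials of degree at most $2m_{x}$. They are determined by their values at the more than $m_{x}$ frequencies of each input channel. Equivalence of norms and Lemma \ref{le:margin} give
\[
\|M(\vartheta)-M(\theta)\|_{F}^{2}\geq c\rho_{\{0\}}(\vartheta,\theta)\geq c'\|\vartheta-\theta\|^{2}
\]
So Lemma \ref{le:basic} applies with $f(N)=cN$ for large $N$. The remaining $N$ are covered by the boundedness of $\mathbf{\Theta}$. \eop

\section*{Appendix II. The Generic Multisine Case}

We prove Lemma \ref{le:occ} for Signal B. Bounding joint characteristic functions is a standard way to study near zeros of random trigonometric sums; see \cite{cook}. Here the number of terms stays fixed, and the bound must be uniform in $Q$ and in the length of the window.

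Let the $\omega_{i}$ be uniform on $\Omega$, and let the real and imaginary parts of the $a_{i}$ be standard Gaussian, all independent. An almost sure statement then holds outside a Lebesgue null set. A time shift by $\tau$ replaces $a_{i}$ by $e^{j\omega_{i}\tau}a_{i}$, which preserves this law. Expectations below refer to the signal, and constants do not depend on its realization. Put
\[
L=4(r+2)m_{q},\qquad K=L(\nu+1)
\]
Then (\ref{eq:m0}) reads $m\geq(r+2)LK$.

{\it Step 1: an isolated term cannot be canceled.} Let $p(\omega)=\sum_{l}p_{l}(\omega)e^{j\omega\tau_{l}}$ have at most $L$ terms, with polynomials $p_{l}$ of degree at most $\nu$. Suppose that $|\tau_{l}-\tau_{1}|\geq1$ for all $l\geq2$. We claim that
\begin{equation}\label{eq:iso}
\max\nolimits_{\Omega}|p|\geq c\max\nolimits_{\Omega}|p_{1}|
\end{equation}
where $c$ depends only on $L$, $\nu$ and $\Omega$.

We may take $\tau_{1}=0$. Let $\eta=\min\{1,\mes\Omega/(2K)\}$ and $\eta_{l}=\min\{\eta,1/|\tau_{l}|\}$. Then $\eta\leq\eta_{l}|\tau_{l}|\leq1$, so that $|1-e^{j\eta_{l}\tau_{l}}|\geq\eta/2$. Define the commuting operators
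\[
(\nabla_{l}p)(\omega)=\frac{p(\omega+\eta_{l})-e^{j\eta_{l}\tau_{l}}p(\omega)}{1-e^{j\eta_{l}\tau_{l}}},\qquad l\geq2
\]
The operator $\nabla_{l}$ lowers the polynomial degree of the $l$-th term. So $\nabla=\prod_{l\geq2}\nabla_{l}^{\nu+1}$ satisfies $\nabla p=\nabla p_{1}$. Its shifts total at most $\mes\Omega/2$. Thus $|\nabla p_{1}|\leq(4/\eta)^{K}\max_{\Omega}|p|$ on the left half of $\Omega$.

On polynomials of degree at most $\nu$, each $\nabla_{l}$ is the identity plus a nilpotent operator of bounded norm, and so has a bounded inverse. Equivalence of norms on these polynomials gives (\ref{eq:iso}).

{\it Step 2: the joint characteristic function.} Fix $Q=R/d\in\mathcal{K}_{r}$ and times $\tau_{1},\ldots,\tau_{L}$. For $\zeta=(\zeta_{1},\ldots,\zeta_{L})\in\mathbb{R}^{rL}$, put
\begin{align*}
F(\omega)&=\sum\nolimits_{l}e^{j\omega\tau_{l}}\zeta_{l}^{T}Q(j\omega)\\
\varphi(\zeta)&=\frac{1}{\mes\Omega}\int_{\Omega}e^{-\|F(\omega)\|^{2}/2}d\omega
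\end{align*}
Given $\omega_{i}$, the variable $\Rp\{F(\omega_{i})a_{i}\}$ is centered Gaussian with variance $\|F(\omega_{i})\|^{2}$. Hence $(y_{Q}(\tau_{l}))_{l=1}^{L}$ has the characteristic function $\varphi^{m}$.

Suppose that $\zeta_{l}\neq0$, and that $\tau_{l}$ is at distance at least $1$ from every other $\tau_{l'}$ with $\zeta_{l'}\neq0$. Since $\|\zeta_{l}^{T}Q\|_{\Omega}=\|\zeta_{l}\|$, some entry of $\zeta_{l}^{T}R(j\omega)$ has maximum modulus at least $c\|\zeta_{l}\|$ on $\Omega$. Let $p$ be the same entry of $d(j\omega)F(\omega)$. Then $\|F\|\geq c|p|$ on $\Omega$, and (\ref{eq:iso}) gives $\max_{\Omega}|p|\geq c\|\zeta_{l}\|$.

Replacing $\omega$ by $(e^{j\alpha\omega}-1)/(j\alpha)$ in the polynomial coefficients and letting $\alpha\to0$ exhibits $p$ as a uniform limit of sums of at most $K$ exponentials. So Lemma \ref{le:known}(ii) applies to $p$, and
\[
\mes\{\omega\in\Omega:\|F(\omega)\|\leq x\}\leq\kappa(x/\|\zeta_{l}\|)^{1/K}
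\]
Integrating against $xe^{-x^{2}/2}dx$ and using $\varphi\leq1$, we get
\begin{equation}\label{eq:cf}
\varphi(\zeta)^{K}\leq\kappa(1+\|\zeta_{l}\|)^{-1}
\end{equation}
This holds trivially for $\zeta_{l}=0$ as well.

{\it Step 3: moments at one scale.} Let $\psi_{\varepsilon}$ be the centered Gaussian density on $\mathbb{R}^{r}$ with covariance $\varepsilon^{2}I$. Put $g_{\varepsilon}=\psi_{\varepsilon}-\psi_{2\varepsilon}$, with $0<\varepsilon\leq1$. Its Fourier transform satisfies
\[
0\leq\widehat{g}_{\varepsilon}(w)\leq\min\{2\varepsilon\|w\|,\;e^{-\varepsilon^{2}\|w\|^{2}/2}\}
\]
and Fourier inversion gives
\begin{equation}\label{eq:inv}
\Ex\prod_{l=1}^{L}g_{\varepsilon}(y_{Q}(\tau_{l}))=(2\pi)^{-rL}\!\int\varphi(\zeta)^{m}\prod_{l=1}^{L}\widehat{g}_{\varepsilon}(\zeta_{l})\,d\zeta
\end{equation}

Join $l$ and $l'$ when $|\tau_{l}-\tau_{l'}|<1$, and call the connected components clusters. Let $\mathcal{R}$ contain one index from each cluster, and let $\mathcal{I}\subset\mathcal{R}$ consist of the singletons. By (\ref{eq:cf}), $\varphi^{LK}\leq\kappa\prod_{l\in\mathcal{I}}(1+\|\zeta_{l}\|)^{-1}$. With $m'=(r+1)LK$, the integrand in (\ref{eq:inv}) is therefore at most
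\[
\kappa\,\varepsilon^{|\mathcal{I}|}\varphi(\zeta)^{m'}\prod\nolimits_{l\notin\mathcal{R}}e^{-\varepsilon^{2}\|\zeta_{l}\|^{2}/2}
\]

Fix the variables outside $\mathcal{R}$, and write $\zeta_{\mathcal{R}}$ for the others. The function $\varphi^{m'}$ is an average over $\Omega^{m'}$ of functions $\exp(-\|G\zeta_{\mathcal{R}}+w\|^{2}/2)$. Here $G$ is a real matrix, and the real vector $w$ is linear in the fixed variables. Splitting $w$ along the range of $G$ and its orthogonal complement shows that the integral over $\zeta_{\mathcal{R}}$ is largest when $w=0$.

When the fixed variables are zero, (\ref{eq:cf}) applies to every $l\in\mathcal{R}$. It gives $\varphi^{m'}\leq\kappa\prod_{l\in\mathcal{R}}(1+\|\zeta_{l}\|)^{-r-1}$, which is integrable. Each remaining Gaussian factor integrates to $\kappa\varepsilon^{-r}$. So (\ref{eq:inv}) is at most $\kappa\varepsilon^{|\mathcal{I}|-r(L-|\mathcal{R}|)}$.

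Now put $T_{\varepsilon}=\varepsilon^{-(r+1)}$ and
\[
X_{\varepsilon}(Q)=\frac{1}{T_{\varepsilon}}\int_{0}^{T_{\varepsilon}}g_{\varepsilon}(y_{Q}(t))\,dt
\]
The points of $[0,T_{\varepsilon}]^{L}$ with a given partition into clusters have measure at most $\kappa T_{\varepsilon}^{|\mathcal{R}|}$. They contribute at most $\kappa\varepsilon^{|\mathcal{I}|+L-|\mathcal{R}|}$ to $\Ex\{X_{\varepsilon}(Q)^{L}\}$. Every cluster that is not a singleton has at least two elements, so $|\mathcal{R}|\leq(L+|\mathcal{I}|)/2$. As $L$ is even, summing over the partitions yields
\begin{equation}\label{eq:mom}
\Ex|X_{\varepsilon}(Q)|^{L}\leq\kappa\varepsilon^{L/2}
\end{equation}

{\it Step 4: uniformity in $Q$.} The set $\mathcal{K}_{r}$ contains an $\varepsilon^{r+2}$-net with at most $\kappa\varepsilon^{-(r+2)m_{q}}=\kappa\varepsilon^{-L/4}$ points. By (\ref{eq:mom}) and Jensen's inequality, the expected maximum of $|X_{\varepsilon}|$ over this net is at most $\kappa\varepsilon^{1/4}$. The Lipschitz constant of $g_{\varepsilon}$ is at most $\kappa\varepsilon^{-r-1}$. So moving to the nearest net point changes $X_{\varepsilon}$ by at most $\kappa\varepsilon\sum_{i}\|a_{i}\|$. Thus $Z_{\varepsilon}=\sup_{Q\in\mathcal{K}_{r}}|X_{\varepsilon}(Q)|$ satisfies $\Ex\{Z_{\varepsilon}\}\leq\kappa\varepsilon^{1/4}$.

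{\it Step 5: uniformity in $T$ and $\varepsilon$.} Evaluate $Z_{\varepsilon}$ on the consecutive windows of length $T_{\varepsilon}$. This gives a stationary nonnegative sequence. Let $Z_{\varepsilon}^{*}$ be the supremum over $k\geq1$ of the mean of its first $k$ terms. Wiener's maximal inequality \cite{durrett} states that $Z_{\varepsilon}^{*}>x$ has probability at most $\Ex\{Z_{\varepsilon}\}/x$. So $Z_{\varepsilon}^{*}$ is almost surely finite, and it exceeds $\varepsilon^{1/8}$ with probability at most $\kappa\varepsilon^{1/8}$. By the Borel--Cantelli lemma,
\[
Z^{*}=\sum\nolimits_{i\geq1}Z^{*}_{2^{-i}}<\infty
\]
almost surely. The signals for which this fails form the null set in the definition of Signal B.

Let $\varepsilon=2^{-l}$ with $l\geq0$, and let $T$ be a positive integer multiple of $T_{\varepsilon}$. Then $T$ is a multiple of $T_{2^{-i}}$ for every $i\leq l$. Since $\psi_{\varepsilon}=\psi_{1}+\sum_{i=1}^{l}g_{2^{-i}}$ and $\psi_{1}\leq1$,
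\[
\frac{1}{T}\int_{0}^{T}\psi_{\varepsilon}(y_{Q}(t))\,dt\leq1+Z^{*}\qquad(Q\in\mathcal{K}_{r})
\]
On the ball of radius $\varepsilon$ we have $\psi_{\varepsilon}\geq c\varepsilon^{-r}$. So the left side of (\ref{eq:occ}) is at most $\kappa(1+Z^{*})\varepsilon^{r}T$. In general, round $\varepsilon$ up to a power of two, and then round $T$ up to a multiple of the corresponding $T_{\varepsilon}$. This gives (\ref{eq:occ}) with $\beta=r+1$ and $\kappa_{1}=\kappa(1+Z^{*})$. \eop

\end{document}
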